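# A SHORT PROOF OF LOCAL NON-DEGENERACY FOR A HYBRID MONTE CARLO STRATEGY IN THE CUMULATIVE PROBIT MODEL

Claude

*Autonomous unpublished manuscript*

Kamatani proposed a hybrid of parameter-expanded data augmentation and Metropolis steps for the cumulative probit model, and showed that it is locally non-degenerate. We give an elementary proof under the same assumptions: the covariate law has compact support and full rank, the prior is a truncated standard normal distribution, the chain starts from the posterior distribution, and the localization is centered at a $\sqrt n$-consistent estimator. The central limit theorem gives the limit law of the proposal. The Metropolis step is averaged over the part of the data that the proposal does not use, and is then controlled by Jensen's inequality. One argument covers every fixed number $c\ge2$ of categories.

*Key words and phrases:* Cumulative probit model, data augmentation, local degeneracy, Metropolis-Hastings procedure.

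## 1. Introduction

The cumulative probit model relates an ordinal response $y\in\{1,\dots,c\}$ to a covariate $x\in\mathbb R^p$ by

$$P_\theta(y\le j\mid x)=\Phi(\alpha_j+\beta^tx),\tag{1.1}$$

with $\Phi$ the standard normal distribution function and with cutpoints $-\infty=\alpha_0<0=\alpha_1<\alpha_2<\dots<\alpha_c=+\infty$. Its posterior distribution is often simulated by the data-augmentation (DA) procedure of Albert and Chib (1993). For binary responses, quantitative convergence bounds are available (Qin and Hobert (2019), Ascolani and Zanella (2025)). With unknown cutpoints the procedure is slow, because each cutpoint is trapped between two neighboring latent variables (Cowles (1996)). The parameter-expanded (PX-DA) procedure adds a random change of scale (Liu and Wu (1999), Liu and Sabatti (2000)).

Kamatani (2014a, b) compared such procedures on the scale $n^{-1/2}$ as the sample size $n$ grows, and found that PX-DA still degenerates when there are many categories. Kamatani (2014c) then introduced the hybrid PX-DA Metropolis-Hastings (HPX-DA-MH) procedure. It mixes PX-DA with moves that merge two adjacent categories, run PX-DA on the merged data, and end with an accept-reject step. The main result of that paper, its Proposition 3.4, is the local non-degeneracy of this procedure. The proof there, the only one we know, uses a calculus of conditional dispersions, degeneracy criteria for three types of procedure, the Bernstein-von Mises theorem, and an empirical process lemma.

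Our purpose is to prove the result without these tools. The main observation is that the acceptance ratio is a likelihood ratio for exactly those labels that were hidden from the proposal. If we average over these labels, the acceptance probability becomes the overlap of two product measures, which has an explicit lower bound. The proposal itself is asymptotically normal, by a computation familiar from least squares.

The procedure, and the idea of reaching new directions by rescaling with one cutpoint held fixed, are due to Kamatani (2014c). Like that paper, we treat the starting point as the true parameter and use the fact that the DA step hardly moves the cutpoints. Writing a mean acceptance probability as an overlap is a known device. The closest use we know is in Wang (2022), for the auxiliary data of the exchange algorithm. Here it is applied to the observed data.

Section 2 gives the definitions and two elementary lemmas. Section 3 describes the procedure and proves the result. Section 4 compares the two proofs.

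## 2. Degeneracy and acceptance probabilities

### 2.1. Local degeneracy

We use the definitions of Kamatani (2014c). Let $\Theta\subset\mathbb R^d$ be open and let $P(d\theta)$ be a prior distribution on it. Under $\mathbb P_n$, a sample of size $n$ is drawn from its prior predictive distribution, $\theta_0$ is drawn from the posterior distribution, and a Monte Carlo procedure generates $\theta_1,\theta_2,\dots$. The chain is assumed stationary in that paper, but we shall need only this law of $\theta_0$.

The localization is centered at a $\Theta$-valued estimator $u_n$ that is $\sqrt n$-consistent, in the sense that

$$\sqrt n(\theta_0-u_n)=O_{\mathbb P_n}(1).\tag{2.1}$$

The usual choice is the maximum likelihood estimator (see Remark 1). For a real function $\varphi\in C^1(\Theta)$, put $\vartheta_m=\sqrt n(\varphi(\theta_m)-\varphi(u_n))$. The procedure has the *$\varphi$-local degeneracy* if

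$$\frac1M\sum_{m=0}^{M-1}\psi(\vartheta_m)-\psi(\vartheta_0)=o_{\mathbb P_n}(1)\tag{2.2}$$

for every $M\in\mathbb N$ and every continuous $\psi:\mathbb R\to\mathbb R$ with compact support.

It has the *local non-degeneracy* if, for every $\varphi\in C^1(\Theta)$, the $\varphi$-local degeneracy implies $\delta(\mu_n)=o_{\mathbb P_n}(1)$. Here $\mu_n$ is the posterior law of $\sqrt n\varphi(\theta_0)$, and $\delta(\mu)=-\log\iint e^{-|s-t|}\mu(ds)\mu(dt)$ is the dispersion. A constant $\varphi$ gives $\delta(\mu_n)=0$, so it suffices to exclude (2.2) for non-constant $\varphi$.

The next lemma is one direction of a criterion of Kamatani (2014b). We include a proof that does not use stationarity.

LEMMA 2.1 (Reduction to one step). *The $\varphi$-local degeneracy implies $\sqrt n(\varphi(\theta_1)-\varphi(\theta_0))=o_{\mathbb P_n}(1)$.*

PROOF. The law of $\theta_0$ is the prior for every $n$, and $\varphi$ is Lipschitz near each compact subset of $\Theta$. Hence $\vartheta_0$ is tight by (2.1). Fix $L>0$ and a continuous $\psi$ with compact support that equals 1 on $[-L,L]$. Apply (2.2) with $M=2$ to $\psi(s)$ and to $s\psi(s)$. On the event $\{|\vartheta_0|\le L\}$ we get

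$$\psi(\vartheta_1)=1+o_{\mathbb P_n}(1),\qquad \vartheta_1\psi(\vartheta_1)=\vartheta_0+o_{\mathbb P_n}(1).$$

Dividing gives $\vartheta_1=\vartheta_0+o_{\mathbb P_n}(1)$ on this event. Now let $L\to\infty$. $\square$

### 2.2. The mean acceptance probability

LEMMA 2.2 (Overlap of product measures). *For $i=1,\dots,n$, let $q_i$ and $\tilde q_i$ be strictly positive probability functions on a finite set $A_i$. Let $r$ and $\tilde r$ be their respective products on $A_1\times\dots\times A_n$. If $Y\sim r$, then*

$$\mathbb E\min\Big\{1,\frac{\tilde r(Y)}{r(Y)}\Big\}\ge\frac1{1+e^{K}},\qquad K=\sum_{i=1}^n\sum_{j\in A_i}\frac{(\tilde q_i(j)-q_i(j))^2}{q_i(j)}.$$

PROOF. The expectation equals $\sum\min\{r,\tilde r\}$. Use $\min\{a,b\}\ge ab/(a+b)$, which is the comparison with the acceptance rule of Barker (1965), and then Jensen's inequality under $\tilde r$:

$$\sum\min\{r,\tilde r\}\ge\sum\frac{\tilde r}{1+\tilde r/r}\ge\frac1{1+\sum\tilde r^2/r}.$$

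Finally, $\sum\tilde r^2/r=\prod_i\big(1+\sum_j(\tilde q_i(j)-q_i(j))^2/q_i(j)\big)\le e^K$. $\square$

## 3. Application to the cumulative probit model

### 3.1. The setting

Fix $c\ge2$ and $p\ge1$. The parameter space is the open convex set

$$\Theta=\{\theta=(\alpha_2,\dots,\alpha_{c-1},\beta);\ 0<\alpha_2<\dots<\alpha_{c-1},\ \beta\in\mathbb R^p\},$$

with no $\alpha$-coordinates if $c=2$. The prior $P(d\theta)$ is the standard normal distribution conditioned on $\Theta$. Given $\theta$, the observations $(x^i,y^i)$, $i=1,\dots,n$, are independent with common law $P_\theta$, under which $x\sim G$ and $y$ follows (1.1). We assume that the support of $G$ is compact and spans $\mathbb R^p$. In particular, $\Gamma=\int xx^tG(dx)$ is positive definite.

### 3.2. The HPX-DA-MH procedure

For $k\in\{2,\dots,c\}$, let $J_k=\{2,\dots,c-1\}\setminus\{k\}$ and $y_k=y-1_{\{y>k\}}$. Thus $y_k$ merges the categories $k$ and $k+1$ if $k<c$, and $y_c=y$. Let $D_k$ be the linear map that sets the coordinate $\alpha_k$ to zero if $k<c$, and let $D_c$ be the identity. The cell of the $i$th merged observation is

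$$C_k^i(\alpha)=\begin{cases}(\alpha_{k-1},\alpha_{k+1}]&\text{if }k<c\text{ and }y^i\in\{k,k+1\},\\(\alpha_{y^i-1},\alpha_{y^i}]&\text{otherwise.}\end{cases}$$

It depends on $y^i$ only through $y_k^i$.

One iteration from $\theta=(\alpha,\beta)$ selects $k$ uniformly from $\{2,\dots,c\}$ and performs four steps. In them, $\xi\sim N(0,I_p)$ and $W\sim\chi^2_{n+p+|J_k|}$ are fresh independent variables.

**(a)** Draw the $z^i$ independently from $N(-\beta^tx^i,1)$ conditioned on $C_k^i(\alpha)$.

**(b)** Draw $(\alpha_j^*)_{j\in J_k}$ from the standard normal distribution, conditioned to be positive and increasing and to satisfy $z^i\in C_k^i(\alpha^*)$ for all $i$. If $k<c$, keep $\alpha_k^*=\alpha_k$. Put $\theta^*=(\alpha^*,\beta^*)$, where

$$\beta^*=-S^{-1}\sum_ix^iz^i+S^{-1/2}\xi,\qquad S=I_p+\sum_ix^i(x^i)^t.$$

**(c)** Propose $\tilde\theta=\theta^*+(\gamma-1)D_k\theta^*$, where

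$$\gamma=\sqrt{W/R},\qquad R=\sum_i(z^i+(\beta^*)^tx^i)^2+|\beta^*|^2+\sum_{j\in J_k}(\alpha_j^*)^2.$$

**(d)** If $\tilde\theta\in\Theta$, move to $\tilde\theta$ with probability $\min\{1,r_k(\tilde\theta)/r_k(\theta)\}$, where

$$r_k(\tau)=\prod_{i=1}^n\frac{P_\tau(y=y^i\mid x^i)}{P_\tau(y_k=y_k^i\mid x^i)}=\prod_{i=1}^nP_\tau(y=y^i\mid x^i,\,y_k=y_k^i).\tag{3.1}$$

In all other cases stay at $\theta$.

Steps (a) and (b) are the DA procedure for the merged model. Step (c) multiplies the parameters of that model by $\gamma$, where $\gamma^2$ has the gamma distribution with shape $(n+p+|J_k|)/2$ and rate $R/2$. For $k=c$ we have $r_c=1$, and the iteration is the ordinary PX-DA procedure.

### 3.3. Proof of the local non-degeneracy

Let $\mathbb P_{n,\theta,k}$ be the law obtained by drawing the sample from $P_\theta^{\otimes n}$ and then performing (a)–(d) from the same $\theta$ with index $k$. By Bayes' formula, we may generate $\theta_0$ first and the sample second. Hence the sample and the first iteration have, under $\mathbb P_n$, the law

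$$\frac1{c-1}\sum_{k=2}^c\int_\Theta\mathbb P_{n,\theta,k}(\cdot)\,P(d\theta).\tag{3.2}$$

In the next two lemmas, $\theta$ and $k$ are fixed and all probabilities refer to $\mathbb P_{n,\theta,k}$.

LEMMA 3.1 (Limit of the proposal). *The variable $\sqrt n(\tilde\theta-\theta)$ converges in law to*

$$H_k=(0,B)+T\,D_k\theta,$$

*where $B\sim N(0,2\Gamma^{-1})$ and $T\sim N(0,1)$ are independent.*

PROOF. Given $x^i$, the label $y_k^i$ selects each cell with its $N(-\beta^tx^i,1)$-probability, and (a) samples from this normal law within the selected cell. Therefore the variables $e^i=z^i+\beta^tx^i$ are independent $N(0,1)$, and independent of the covariates. Since $x^ie^i$ and $(e^i)^2-1$ are uncorrelated, the central limit theorem gives

$$\Big(\xi,\ \frac{\sum_ix^ie^i}{\sqrt n},\ \frac{W-\sum_i(e^i)^2}{2\sqrt n}\Big)\Rightarrow N(0,I_p)\otimes N(0,\Gamma)\otimes N(0,1).\tag{3.3}$$

For $j\in J_k$, each of the conditions $z^i\le\alpha_j$ and $z^i\le\alpha_j^*$ is equivalent to $y^i\le j$. So if $|\alpha_j^*-\alpha_j|>\epsilon/\sqrt n$, one of the two open intervals of length $\epsilon/\sqrt n$ adjacent to $\alpha_j$ contains no $z^i$. The $z^i$ are i.i.d. with a positive continuous density. This event thus has probability at most $2(1-\kappa/\sqrt n)^n$ for some $\kappa=\kappa(\epsilon)>0$, and so

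$$\sqrt n(\alpha^*-\alpha)=o_{\mathbb P}(1).\tag{3.4}$$

Substituting $z^i=e^i-\beta^tx^i$ in (b) gives $\beta^*-\beta=S^{-1/2}\xi-S^{-1}(\beta+\sum_ix^ie^i)$. Since $S/n\to\Gamma$ in probability,

$$\sqrt n(\beta^*-\beta)=\Gamma^{-1/2}\xi-\Gamma^{-1}\frac{\sum_ix^ie^i}{\sqrt n}+o_{\mathbb P}(1).\tag{3.5}$$

Next write $z^i+(\beta^*)^tx^i=e^i+(\beta^*-\beta)^tx^i$ and expand the squares in $R$. By (3.3)–(3.5), $R=\sum_i(e^i)^2+O_{\mathbb P}(1)$. Hence $R/n\to1$ and $\gamma\to1$ in probability, and

$$\sqrt n(\gamma-1)=\frac{\sqrt n\,(W-R)}{(\gamma+1)R}=\frac{W-\sum_i(e^i)^2}{2\sqrt n}+o_{\mathbb P}(1).\tag{3.6}$$

To conclude, insert (3.4)–(3.6) into $\tilde\theta-\theta=(\theta^*-\theta)+(\gamma-1)D_k\theta^*$ and apply (3.3). $\square$

LEMMA 3.2 (Acceptance of the proposal). *Let $U\subset\Theta$ be a closed ball of positive radius centered at $\theta$. There is a constant $C$, not depending on $n$, such that on $\{\tilde\theta\in U\}$,*

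$$\mathbb P_{n,\theta,k}(\tilde\theta\text{ is accepted}\mid\tilde\theta)\ge w\big(\sqrt n(\tilde\theta-\theta)\big),\qquad w(h)=\frac1{1+e^{C|h|^2}}.$$

PROOF. Condition on $\tilde\theta$ and on the merged sample $(x^i,y_k^i)_{i\le n}$. Steps (a)–(c) use the data only through the merged sample, so $\tilde\theta$ carries no further information on the labels. The $y^i$ are therefore conditionally independent, with probability functions

$$q_i(j)=P_\theta(y=j\mid x^i,\,y_k=y_k^i)$$

on the set $A_i$ of the one or two categories compatible with $y_k^i$. Define $\tilde q_i$ in the same way with $\tilde\theta$ in place of $\theta$. By (3.1), the conditional probability of acceptance is exactly the expectation in Lemma 2.2.

The finitely many functions $(\tau,x)\mapsto P_\tau(y=j\mid x,\,y_k=l)$, with $j$ compatible with $l$, are positive and smooth on $\Theta\times\mathbb R^p$. On the compact set $U\times\operatorname{supp}G$ they are thus bounded away from zero and uniformly Lipschitz in $\tau$. Hence $K\le Cn|\tilde\theta-\theta|^2$ in Lemma 2.2. The resulting bound depends only on $\tilde\theta$, so we can integrate out the merged sample. $\square$

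PROPOSITION 3.1 (Kamatani (2014c), Proposition 3.4). *In the setting of Subsection 3.1, start the HPX-DA-MH procedure from the posterior distribution. Then every non-constant $\varphi\in C^1(\Theta)$ satisfies*

$$\liminf_{n\to\infty}\mathbb E_n\big[\min\{1,\sqrt n|\varphi(\theta_1)-\varphi(\theta_0)|\}\big]>0.\tag{3.7}$$

*Consequently, for any centering that satisfies (2.1), the procedure has the local non-degeneracy.*

PROOF. Fix $\theta$ at which the gradient $g=(g_2,\dots,g_{c-1},g_\beta)$ of $\varphi$ is not zero. We have

$$\operatorname{Var}(g^tH_k)=2g_\beta^t\Gamma^{-1}g_\beta+(g^tD_k\theta)^2.$$

If this vanished for all $k\in\{2,\dots,c\}$, then $g_\beta=0$ and $g_k\alpha_k=g^tD_c\theta-g^tD_k\theta=0$ for all $k<c$. Since $\alpha_k>0$, this would give $g=0$. So we can choose $k$ for which the normal variable $g^tH_k$ has positive variance.

Take $U$ and $w$ as in Lemma 3.2, and put $h_n=\sqrt n(\tilde\theta-\theta)$. Let $V_n=\sqrt n(\varphi(\tilde\theta)-\varphi(\theta))$ if $\tilde\theta\in U$, and $V_n=0$ otherwise. By Lemma 3.1 and differentiability, $(h_n,V_n)\Rightarrow(H_k,g^tH_k)$. By Lemma 3.2,

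$$\begin{aligned}\mathbb E_{n,\theta,k}\big[\min\{1,\sqrt n|\varphi(\theta_1)-\varphi(\theta)|\}\big]&\ge\mathbb E_{n,\theta,k}\big[\min\{1,|V_n|\}\,w(h_n)\big]\\&\to\mathbb E\big[\min\{1,|g^tH_k|\}\,w(H_k)\big]>0,\end{aligned}$$

where the convergence holds because the integrand is bounded and continuous.

Since $\Theta$ is convex and $\varphi$ is not constant, the open set $\{\nabla\varphi\ne0\}$ is non-empty, so it has positive prior probability. Now (3.2) and Fatou's lemma give (3.7). The last assertion follows from Lemma 2.1. $\square$

*Remark 1.* Condition (2.1) belongs to the localization and plays no part in (3.7). For completeness, we recall why the maximum likelihood estimator satisfies it. The log likelihood $\ell_n$ of (1.1) is concave on $\Theta$, because the normal density is log-concave (Pratt (1981)). Under $P_\theta^{\otimes n}$, Taylor's formula gives

$$\ell_n(\theta+h/\sqrt n)-\ell_n(\theta)=h^t\Delta_n-\tfrac12h^tI(\theta)h+o_{\mathbb P}(1)$$

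uniformly in $|h|\le L$, where the normalized score $\Delta_n$ is tight and $I(\theta)$ is the Fisher information.

If $(a,b)$ is a null vector of $I(\theta)$, the derivative of (1.1) in that direction vanishes. Thus $a_j+b^tx=0$ for $G$-almost all $x$ and $1\le j<c$, with $a_1=0$. This forces $b=0$ and then $a=0$, so $I(\theta)$ is positive definite. For large $L$ and then large $n$, the displayed difference is therefore negative on $|h|=L$ with probability close to one. By concavity, maximizers then exist and lie within $L/\sqrt n$ of $\theta$. Integration with respect to the prior gives (2.1).

## 4. Discussion

The proof in Kamatani (2014c) argues by contradiction through conditional dispersions. It first characterizes the functions for which the DA procedure degenerates, and then uses the dispersion of the gamma distribution. It obtains tightness of the proposal from the Bernstein-von Mises theorem, and it bounds the acceptance ratio uniformly over a neighborhood by an empirical process lemma. In the present proof, the explicit limit in Lemma 3.1 gives both the size and the directions of the proposal. No uniform control of a random likelihood ratio is needed, because the proposal is conditionally independent of the labels that decide its acceptance.

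Using the index $k=c$ together with the other indices also removes a case distinction. The last step of the original proof selects $k<c$ with $\sum_{j\in J_k}\alpha_j\,\partial\varphi/\partial\alpha_j\ne0$, which requires $c\ge4$. For $c\le3$, that paper refers to the analysis of PX-DA in Kamatani (2014b). The identity $g^tD_c\theta-g^tD_k\theta=g_k\alpha_k$ treats all $c$ together.

Like the original result, Proposition 3.1 excludes degeneracy but gives neither local consistency nor a mixing time. Our argument concerns one iteration started from the posterior distribution. It neither uses nor establishes the invariance of that distribution, which is a standing assumption in Kamatani (2014c).
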